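\documentclass[envcountsame,envcountsect,runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\nature}{\mathtt{Nature}}

\title{A Square-Root Law for Responsibility\\ in Transparent Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Square-Root Law for Responsibility in Transparent Games}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Can a decision procedure spread the responsibility for a harm so thinly that nobody carries a noticeable part of it? We study this \emph{problem of many hands} in finite extensive form games of perfect recall whose players follow a known, fully mixed strategy profile. We grade the forward and strategic backward responsibility of Baier, Funke, and Majumdar by the fraction of the risk that could knowingly have been avoided. Given the harm, the expected backward degree equals the forward degree.

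Our main results concern $n$-player games with perfect information and no chance moves in which the harm has probability $p$. Given the harm, the vector of individual backward degrees has expected Euclidean length at least $1-p$. If $e^{-n}\le p\le 1/2$, then with conditional probability $0.99$ some player could, alone and starting at one of her actual moves, have cut the risk by a fraction $\Omega(\sqrt{\ln(1/p)/n})$. These bounds do not depend on the number of moves. The rate and the exponent of our tail bound are optimal up to constants. With imperfect information and chance, the same rate holds with constant conditional probability if $e^{-n}\le p\le 1/e$ and an entropic transparency parameter is bounded away from zero. A rank condition characterizes the chance-free game trees on which no assignment of risks to the leaves creates a responsibility void.
\end{abstract}

\section{Introduction}\label{sec:intro}

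When many agents contribute to a harmful decision, each of them can plead that she alone could have changed very little. This is the \emph{problem of many hands}~\cite{Thompson}. Its extreme form, in which nobody is responsible at all, is called a \emph{responsibility void}~\cite{BvH}. For the design of institutions and multi-agent systems one would like to know how far this dilution can go.

Baier, Funke, and Majumdar~\cite{BFM} provide a setting in which to ask. In an extensive form game, they call a coalition \emph{forward} responsible if it can rule out the harm from the start. They call it \emph{strategically backward} responsible on a play if, at some point of that play, it knew how to rule out the harm. Up to minimality, the first holds exactly if the second holds on all harmful plays. But a single agent can rarely rule out anything with certainty. Naumov and Tao~\cite{NTgap} show that a binary decision procedure with perfect information always has a responsible individual only if it is an elected dictatorship. Dividing the responsibility of a group by a power index does not settle the matter, since the shares add up to one by construction, whatever an individual could have done.

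In this paper we ask how much of the \emph{risk} a single agent could knowingly have removed. We fix a fully mixed strategy profile that is known to the players. Let $p$ be the probability of the harm $E$, and let $\ell=\ln(1/p)$. On a harmful play, the \emph{backward degree} $r_i\in[0,1]$ compounds the avoidable fractions of risk that player $i$ accepted in her moves. The \emph{peak degree} $d_i\in[0,1]$ is the largest fraction by which she could have cut the risk by changing her strategy from one of these moves on. Both use only her own information, and both equal $1$ exactly if she meets the strategic condition of~\cite{BFM}. The forward--backward theorem of~\cite{BFM} turns out to be the extreme case of an identity: under perfect recall, the forward degree is the expected backward degree (Theorem~\ref{thm:identity}).

Our main results say that an open procedure cannot dilute these degrees at will. For every $n$-player game with \emph{perfect information and no chance moves} we prove (Theorems~\ref{thm:euclid} and~\ref{thm:main}) that
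\[
 \EE\Big[\Big(\sum_i r_i^2\Big)^{1/2}\,\Big|\,E\Big]\ \ge\ 1-p
\]
and, for all $\theta>0$,
\[
 \PP\Big(\sum_i \frac{d_i^2}{1-d_i}\le\theta\ \Big|\ E\Big)\ \le\ \exp\Big(1-\frac{\ell}{6(\theta+\sqrt\theta)}\Big).
\]
For a rare harm, the responsibility vector is thus on average almost as long as if one agent were fully responsible. With $n$ hands the expected largest degree can be lowered to order $1/\sqrt n$, but not to $1/n$. If $e^{-n}\le p\le 1/2$, then on most harmful plays somebody has peak degree $\Omega(\sqrt{\ell/n})$. This rate and the exponent above are optimal up to constants (Proposition~\ref{prop:tight}).

Secrecy and chance can break these bounds, as the firing squad with a single live bullet shows. For arbitrary games of perfect recall we prove a square-root law in terms of the increase in risk that the players themselves perceive (Theorem~\ref{thm:general}). We also determine which chance-free information structures exclude voids for every assignment of risks to the leaves (Theorem~\ref{thm:voids}).

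The difficulty is that players may move arbitrarily often. The risk is a martingale, so in a game of length $T$ with a balanced outcome some move is likely to change it by $\Omega(1/\sqrt T)$~\cite{CI}. This says nothing for long games. Nor can a player simply collect the small effects of all her moves, because the procedure may react, for instance by ignoring anyone whose record looks one-sided. We follow instead the ratio between the least risk a player can secure and the actual risk. Given the harm, this ratio is a submartingale, and it registers every change of risk that the player makes. If her peak degree is at most $\delta$, the ratio is within $\delta$ of $1$ after each of her moves. Inside such a window it can spend a total variance of order $\delta^2$, however long the game lasts. The harm, on the other hand, requires a total variance of order $\ell$.

\medskip
\noindent\textbf{Other related work.}
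Gaps and diffusion of all-or-nothing responsibility are studied in~\cite{Shi,NTgap,NTdiff}. Probabilistic degrees of responsibility are proposed in~\cite{HH,HIH,TSR,MN}. We know of no earlier lower bound on individual backward degrees that holds uniformly over games of arbitrary length. The closest mathematical results are the attacks on collective coin flipping of Haitner and Karidi-Heller~\cite{HK} and their extension by Efron~\cite{Efron}. Section~\ref{sec:comparison} discusses both lines of work.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{BFM}.

\begin{definition}[Extensive form game]
An \emph{$n$-player game} $\G$ is a finite rooted tree of \emph{states} whose leaves are labeled $E$ or $\neg E$. Every inner state $s$ belongs to one of the players $1,\dots,n$ or to $\nature$, and action $a$ leads from $s$ to the child $sa$. $\nature$ moves according to given distributions. The states of each player are partitioned into \emph{information sets}, and all states of an information set offer the same actions. The game has \emph{perfect information} if all information sets are singletons. It is \emph{chance-free} if $\nature$ has no states.
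\end{definition}

A \emph{play} is a path from the root to a leaf, and an \emph{$E$-play} is one that ends in label $E$. For a coalition $C\subseteq\{1,\dots,n\}$, the \emph{$C$-history} of a state lists the information sets and actions of the members of $C$ on the path to it. All games are assumed to have \emph{perfect recall}: states in one information set of player $i$ have the same $\{i\}$-history. Coalitions pool their knowledge as in~\cite{BFM}.

\begin{definition}[Pooled information]
A \emph{$C$-set} is a maximal set of states that lie in one information set of a member of $C$ and have the same $C$-history. A \emph{strategy} of $C$ assigns a distribution over actions to each $C$-set.
\end{definition}

The $\{i\}$-sets are the information sets of $i$, and we write $i$ for $\{i\}$. Throughout, we fix a profile $\sigma$ of strategies for the $n$ players and write $\sigma_I$ for its distribution at $I$. We assume that every action, including those of $\nature$, has positive probability. Let $\PP$ be the resulting distribution on plays, and put
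\[
 p=\PP(E)\in(0,1),\qquad \ell=\ln(1/p),\qquad \QQ=\PP(\,\cdot\mid E).
\]
Expectations $\EE$ refer to $\PP$, and $\EQ$ to $\QQ$. We write $\KL$ for relative entropy.

The \emph{risk} $m(I)$ is the probability of $E$ given that the play visits $I$, and $m(I,a)$ is this probability given also that $a$ is chosen there. The risk $m(s)$ of a state is defined likewise. Coalition $C$ sees a play as a sequence $I_1,a_1,\dots,I_k,a_k$ of $C$-sets and actions, followed by a leaf. Each $C$-set determines the part of the sequence before it. Hence the probability $\PP(J\mid I,a)$ that the $C$-set or leaf $J$ comes next after $(I,a)$ does not depend on the strategy of $C$. By Bayes' rule, along $E$-plays,
\begin{equation}\label{eq:bayes}
 \QQ(a\mid I)=\sigma_I(a)\frac{m(I,a)}{m(I)},\qquad
 \QQ(J\mid I,a)=\PP(J\mid I,a)\frac{m(J)}{m(I,a)}.
\end{equation}

\section{Graded responsibility in non-cooperative games}\label{sec:theory}

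We first define the degrees, then bound them from below, and finally ask when they can all vanish.

\subsection{Forward and backward degrees}

Let $v_C$ be the least risk that $C$ can secure while the other players follow $\sigma$. It is computed by backward induction: $v_C=m$ at the leaves, and
\[
 v_C(I,a)=\sum_J\PP(J\mid I,a)\,v_C(J),\qquad v_C(I)=\min_a v_C(I,a).
\]
The least risk $v_C^0$ at the start of the game is the expectation of $v_C$ at the first $C$-set or leaf of the play. Always $0\le v_C\le m$.

\begin{definition}[Degrees of responsibility]\label{def:degrees}
The \emph{forward degree} of $C$ is $f_C=1-v_C^0/p$. On an $E$-play $\rho$ that $C$ sees as $I_1,a_1,\dots,I_k,a_k$, its \emph{backward degree} and its \emph{peak degree} are
\[
 r_C(\rho)=1-\prod_{j=1}^k\frac{v_C(I_j)}{v_C(I_j,a_j)},\qquad
 d_C(\rho)=\max_{1\le j\le k}\Big(1-\frac{v_C(I_j)}{m(I_j,a_j)}\Big).
\]
Here $0/0=0$, and both degrees are $0$ if $k=0$.
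\end{definition}

A player who moves once, and picks risk $q_1$ when the least available risk is $q_0$, has $r_i=d_i=1-q_0/q_1$. This is the excess fraction of epidemiology~\cite{GR}. It exceeds $1/2$ if she more than doubles the risk. For a given coalition, the recursion computes all three degrees in time polynomial in the size of $\G$ and $\sigma$.

In~\cite{BFM}, a coalition has property $(\mathbf F)$ if one of its strategies admits no $E$-play. It has property $(\mathbf S)$ on $\rho$ if there are an information set $I$ on $\rho$ and a strategy, consistent with $\rho$ up to $I$, that admits no $E$-play through $I$. We take $I$ to be a $C$-set, so that it expresses the knowledge of $C$. The responsible coalitions of~\cite{BFM} are the minimal ones with these properties.

\begin{theorem}[Relating forward and backward degrees]\label{thm:identity}
In a game of perfect recall, every coalition satisfies
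\[
 f_C=\EQ[r_C].
\]
Moreover, $f_C=1$ is equivalent to $(\mathbf F)$, and each of $r_C(\rho)=1$ and $d_C(\rho)=1$ is equivalent to $(\mathbf S)$ on $\rho$.
\end{theorem}

\begin{proof}
Put $w_j=v_C(I_j)/v_C(I_j,a_j)\in[0,1]$. We claim that
\begin{equation}\label{eq:telescope}
 \EE\Big[\one_E\prod_{j'\ge j}w_{j'}\ \Big|\ I_j,a_j\Big]=v_C(I_j).
\end{equation}
By backward induction, $\one_E\prod_{j'>j}w_{j'}$ has conditional expectation $v_C(J)$ given the next $C$-set or leaf $J$. So it has conditional expectation $v_C(I_j,a_j)$ given $(I_j,a_j)$. Multiplying by $w_j$ gives \eqref{eq:telescope}. This includes the case $v_C(I_j,a_j)=0$, in which $v_C(I_j)=0$. Averaging over the first $C$-set or leaf yields $\EE[\one_E(1-r_C)]=v_C^0$, and division by $p$ gives the identity.

All actions of the other players and of $\nature$ have positive probability. So $v_C^0=0$ means $(\mathbf F)$, and $v_C(I)=0$ means that $I$ witnesses $(\mathbf S)$. Each of $r_C(\rho)$ and $d_C(\rho)$ equals $1$ exactly if $v_C(I_j)=0$ for some $j$. \qed
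\end{proof}

Since $r_C\le1$, the case $f_C=1$ says that $(\mathbf F)$ holds if and only if $(\mathbf S)$ holds on every $E$-play. This is the equivalence proved in~\cite{BFM}. Equation~\eqref{eq:telescope} also connects our two retrospective notions:
\begin{equation}\label{eq:peak}
 1-\frac{v_C(I_j)}{m(I_j,a_j)}=\EQ\Big[1-\prod_{j'\ge j}w_{j'}\ \Big|\ I_j,a_j\Big]\le\EQ[r_C\mid I_j,a_j].
\end{equation}
Thus $r_C$ judges only the moves that were made. The peak degree is the largest backward degree that $C$, at one of its moves, had to expect from that move on in case of harm.

\begin{remark}
By linearity, the Shapley value of a player in $C\mapsto f_C$ is the $\QQ$-expectation of her Shapley value in $C\mapsto r_C(\rho)$. (The latter game need not be monotone.) The responsibility values of~\cite{BFM} obey no such relation. Let $\nature$ publicly pick $j\in\{2,3\}$, and then let each of the players $1$ and $j$ have one opportunity to prevent $E$. Player $1$ has forward value $2/3$, but strategic backward value $1/2$ on every $E$-play.
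\end{remark}

The following lemma describes the ratio mentioned in the introduction. For a fixed coalition $C$ and along $E$-plays, put
\[
 u(J)=\frac{v_C(J)}{m(J)},\qquad y(I,a)=\frac{v_C(I)}{m(I,a)}.
\]
Both lie in $[0,1]$, and $y(I_j,a_j)\ge1-d_C$ for all $j$.

\begin{lemma}\label{lem:ratio}
Let $a$ be the action taken at the $C$-set $I$, and let $J$ be the next $C$-set or leaf. Then
\begin{enumerate}
\item[(i)] $\EQ[y(I,a)\mid I]=u(I)$;
\item[(ii)] $\EQ[u(J)\mid I,a]\ge y(I,a)$;
\item[(iii)] $m(I,a)/m(I)=u(I)/y(I,a)$ whenever $v_C(I)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $v_C(I)=0$, both sides of (i) vanish. Otherwise all $m(I,a)$ are positive, and (i) follows from \eqref{eq:bayes}. Since $m(J)=0$ implies $v_C(J)=0$, equation \eqref{eq:bayes} shows that the left side of (ii) is $v_C(I,a)/m(I,a)$, which is at least $y(I,a)$. Item (iii) holds by definition. \qed
\end{proof}

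\subsection{Conservation of responsibility}

We state the next two theorems for families of coalitions, which costs little extra.

\begin{definition}[Oversight]
A family $\CC$ of coalitions \emph{oversees} $\G$ if for every inner state $s$ there is $C\in\CC$ such that $\{s\}$ is a $C$-set.
\end{definition}

An overseen game is chance-free. The main case is a chance-free game of perfect information, which is overseen by the $n$ individual players. For another example, let a chance-free game proceed in stages, in each of which at most $k$ players move simultaneously, knowing all earlier stages. It is overseen by the coalitions of size at most $k$.

\begin{theorem}[Conservation of responsibility]\label{thm:euclid}
If $\CC$ oversees $\G$, then
\[
 \EQ\Big[\Big(\sum_{C\in\CC}r_C^2\Big)^{1/2}\Big]\ \ge\ 1-p.
\]
\end{theorem}

\begin{proof}
Write $|\cdot|$ for the Euclidean norm. Define $Z(s)\in\mathbb R^{\CC}$ by $Z_C(s)=\EE[\one_E\,r_C\mid s]$. Along the play, $m$ and $Z$ are martingales under $\PP$. Let $\{s\}$ be a $C$-set. The factors of $1-r_C$ that precede $s$ are determined by $s$. So by \eqref{eq:telescope},
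\[
 m(sa)-Z_C(sa)=\EE[\one_E(1-r_C)\mid sa]
\]
does not depend on $a$, and therefore equals $m(s)-Z_C(s)$. Since $\CC$ oversees $\G$, every move satisfies
\begin{equation}\label{eq:subord}
 |m(sa)-m(s)|\le|Z(sa)-Z(s)|.
\end{equation}

Condition \eqref{eq:subord} is known as differential subordination. We apply a rescaled form of Burkholder's weak-type function~\cite{Burkholder} and include the verification. For $m\in[0,1]$ and $z\in\mathbb R^{\CC}$, let $q(m,z)=|z|^2+m(1-m)$. Let $D$ be the set of pairs with $|z|+|m-\frac12|<\frac12$. Put $U=q$ on $D$, and $U(m,z)=|z|$ elsewhere. The identity
\begin{equation}\label{eq:q}
 q(m,z)-|z|=(|z|-\tfrac12)^2-(m-\tfrac12)^2
\end{equation}
shows that $U(m,z)\ge|z|$ everywhere. Also $U(m,z)\ge m(1-m)$, because $|z|\ge\min(m,1-m)$ outside $D$.

We show that $U(m,Z)$ is a submartingale. At a pair outside $D$ this follows from $U\ge|z|$ and Jensen's inequality. Now let $(m,z)\in D$, and let $(m',z')=(m+h,z+k)$ be the next pair, so that $|h|\le|k|$. The quantity
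\[
 L=q(m,z)+2\langle z,k\rangle+(1-2m)h=q(m',z')-(|k|^2-h^2)
\]
has conditional mean $U(m,z)$. It suffices to prove $L\le U(m',z')$, which is clear if $(m',z')\in D$. Otherwise put $x=|m-\frac12|$, $x'=|m'-\frac12|$, and $b=|z'|-\frac12\ge-x'$. By \eqref{eq:q} we need $b^2-x'^2\le|k|^2-h^2$. For $b\le x'$ the left side is at most $0$. For $b>x'$ we use $|k|\ge|z'|-|z|\ge b+x$ and $|h|\le x'+x$, which give
\[
 |k|^2-h^2\ge(b+x)^2-(x'+x)^2\ge b^2-x'^2.
\]

At a leaf we have $m\in\{0,1\}$ and hence $U=|Z|$. At the root $U\ge p(1-p)$. Therefore $\EE[\one_E(\sum_C r_C^2)^{1/2}]\ge p(1-p)$. \qed
\end{proof}

\subsection{Responsibility on typical plays}

An average could be carried by a few plays on which very many players are responsible. For the peak degree we can exclude this. Let $\psi(d)=d^2/(1-d)$, with $\psi(1)=\infty$.

\begin{theorem}[Square-root law]\label{thm:main}
If $\CC$ oversees $\G$, then for every $\theta>0$,
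\[
 \QQ\Big(\sum_{C\in\CC}\psi(d_C)\le\theta\Big)\ \le\ \exp\Big(1-\frac{\ell}{6(\theta+\sqrt\theta)}\Big).
\]
\end{theorem}

\begin{proof}
Assign each inner state $s$ to one $C\in\CC$ for which $\{s\}$ is a $C$-set. This gives a game of perfect information with player set $\CC$ and the same distribution on plays. Coalition $C$ can imitate any strategy of the new player $C$ by following $\sigma$ at its other $C$-sets. So peak degrees do not increase in the new game. As $\psi$ is increasing, we may assume that $\G$ has perfect information and that $\CC$ consists of the individual players.

All expectations in this proof refer to $\QQ$. Call an $E$-play \emph{diluted} if $\sum_i\psi(d_i)\le\theta$. For every state $s$ with $m(s)>0$, let $v_i(s)$ be the least risk that $i$ can secure from $s$, and let $u_i(s)=v_i(s)/m(s)$. If $s$ does not belong to $i$, then $v_i(s)=\sum_a\sigma_s(a)v_i(sa)$, so $u_i(sa)$ has conditional mean $u_i(s)$. If $s$ belongs to $i$, then $y=v_i(s)/m(sa)$ has conditional mean $u_i(s)$ by Lemma~\ref{lem:ratio}, and $u_i(sa)\ge y$.

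\smallskip\noindent\emph{Truncation.}
Let $\Psi(g)=\psi(1-g)=g+1/g-2$. Choose $\beta>0$ such that $g_0=e^{-\beta}$ satisfies $\Psi(g_0)=\theta$. Then $\theta=2\cosh\beta-2\ge\beta^2$. For the move at $s$, with $y$ taken for the owner of $s$, put
\[
 \tilde y=\max(y,g_0),\qquad \tilde u=\EQ[\tilde y\mid s],\qquad \alpha=\ln(\tilde u/\tilde y).
\]
Then $\alpha\le\beta\le\sqrt\theta$ and $\EQ[e^{-\alpha}\mid s]=1$. On a diluted play every move has $y\ge g_0$, so Lemma~\ref{lem:ratio} gives $\alpha\ge\ln(m(sa)/m(s))$. The risk starts at $p$ and ends at $1$. Hence
\begin{equation}\label{eq:climb}
 \sum\alpha\ge\ell\qquad\text{on every diluted play.}
\end{equation}

\smallskip\noindent\emph{A potential.}
Let $G(x)=x-1-\ln x\ge0$. For $x\in[0,1]$ and $g\in(0,1]$ define
\[
 H(x,g)=G(\max(x/g,1))+G(g).
\]
This function is convex and nondecreasing in $x$, and $0\le H(x,g)\le H(1,g)=\Psi(g)$. For $x,x',g\in(0,1]$ we have
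\begin{equation}\label{eq:step}
 \ln\frac{x}{x'}-\frac{x-x'}{g}\ \le\ H(x',\min(g,x'))-H(x,g).
\end{equation}
Indeed, the left side equals $G(x'/g)-G(x/g)$, which is at most $G(x'/g)+G(g)-H(x,g)$. For $x'\ge g$ this is the right side. For $x'<g$ use $H(x',x')=G(x')$ and
\[
 G(x')-G(x'/g)-G(g)=(1-g)(1-x'/g)\ge0.
\]

Start at any state of positive risk. Let $g_i$ be the smallest value of $\tilde y$ at the moves that $i$ has made since this start, and let $g_i=1$ before her first such move. Thus $g_i\ge g_0$. Put $\Phi=\sum_iH(u_i,g_i)$. We claim that the expected increase of $\Phi$ in any move is at least the expected value of $\alpha$.

Let $i$ move at $s$. The terms of the other players do not decrease in expectation, by Jensen's inequality. Put $g_i'=\min(g_i,\tilde y)$. Before the move, $H(u_i(s),g_i)\le H(\tilde u,g_i)$. After the move, $H(u_i(sa),g_i')\ge H(\tilde y,g_i')$. If $\tilde y=y$, this follows from monotonicity. Otherwise $\tilde y=g_i'=g_0$, and the right side is the minimum of $H(\cdot,g_0)$. By \eqref{eq:step}, the term of $i$ therefore increases by at least $\alpha-(\tilde u-\tilde y)/g_i$. The subtracted fraction has conditional mean $0$, which proves the claim.

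\smallskip\noindent\emph{One phase.}
Let $A$ be the sum of the values $\alpha$ since the start, and let $\gamma=6\theta+4\sqrt\theta$. Stop as soon as $A\ge\gamma$, or $\sum_i\Psi(g_i)>\theta$, or a leaf is reached. We call this stretch of the play a \emph{phase}, and call it \emph{successful} if it ends with $A\ge\gamma$.

A move changes at most one $g_i$, and $\Psi(g_i)\le\theta$ always. So at the end of the phase $\Phi\le\sum_i\Psi(g_i)\le2\theta$. By the claim and optional stopping, the final value of $A$ satisfies $\EQ[A]\le2\theta$. Optional stopping also gives $\EQ[e^{-A}]=1$. Hence $\EQ[\varphi(A)]\le2\theta$ for $\varphi(x)=x-1+e^{-x}$. This function is nonnegative, and it is increasing for $x\ge0$. From $e^{-\gamma}\ge(2-\gamma)/(2+\gamma)$ and $\gamma^2\ge6\theta\gamma+16\theta$ we get
\[
 \varphi(\gamma)\ge\frac{\gamma^2}{2+\gamma}\ge6\theta.
\]
By Markov's inequality a phase is successful with probability at most $1/3$, wherever it starts.

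\smallskip\noindent\emph{Iteration.}
Cut the play into consecutive phases, resetting $A$ and all $g_i$ each time. The probability that the first $k$ phases exist and are successful is at most $3^{-k}\le e^{-k}$. On a diluted play we always have $\sum_i\Psi(g_i)\le\sum_i\psi(d_i)\le\theta$, so every phase except possibly the last is successful. Each phase ends with $A\le\gamma+\sqrt\theta\le6(\theta+\sqrt\theta)$. By \eqref{eq:climb} a diluted play has at least $\ell/(6(\theta+\sqrt\theta))$ phases, and the theorem follows. \qed
\end{proof}

\begin{corollary}\label{cor:sqrt}
For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. In every chance-free $n$-player game of perfect information with $p\le1/2$, the number $\delta=c\min(1,\sqrt{\ell/n})$ satisfies
\[
 \QQ\big(\max_i d_i>\delta\big)\ge1-\varepsilon
 \qquad\text{and}\qquad
 \EQ\big[\max_i r_i\big]\ge(1-\varepsilon)\,\delta.
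\]
\end{corollary}

\begin{proof}
Let $c\le1/2$. If all $d_i\le\delta$, then $\sum_i\psi(d_i)\le2n\delta^2\le\theta$ for $\theta=2c^2\ell$. Since $\ell\ge\ln2$, the ratio $\ell/(\theta+\sqrt\theta)$ tends to infinity as $c\to0$, uniformly in $\ell$. So Theorem~\ref{thm:main} gives the first bound. For the second, condition on the first move $(s,a)$ whose owner $i$ has $1-v_i(s)/m(sa)>\delta$, and apply \eqref{eq:peak}. \qed
\end{proof}

Theorem~\ref{thm:main} also trades concentration against diffusion. In the setting of the corollary, with $\QQ$-probability at least $1-\varepsilon$, either some $d_i$ exceeds $1/2$ or $(\max_i d_i)\sum_i d_i=\Omega(\ell)$. A procedure that keeps the total of the peak degrees bounded must therefore, on most harmful plays, give somebody control over a constant fraction of the risk.

\subsection{Imperfect information and chance}

We now allow arbitrary games of perfect recall. Here the risk may rise through bad luck, or through moves whose effect the mover cannot see. We separate the part that she does see.

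\begin{definition}[Transparency]
The \emph{perceived escalation} of an $E$-play $\rho$ is
\[
 X(\rho)=\sum_{(I,a)}\ln\frac{m(I,a)}{m(I)},
\]
where the sum runs over the information sets and actions of the players $1,\dots,n$ on $\rho$. The \emph{transparency} of $(\G,\sigma)$ is $\kappa=\EQ[X]/\ell$.
\end{definition}

In a chance-free game of perfect information, $X=\ell$ on every $E$-play and $\kappa=1$. In general, let $\tau$ be the profile with $\tau_I=\QQ(\,\cdot\mid I)$, and with $\tau_I=\sigma_I$ where $m(I)=0$. Let $\PP^\tau$ be its distribution on plays. By \eqref{eq:bayes}, $X=\ln(\PP^\tau/\PP)$ on $E$-plays. Hence
\begin{equation}\label{eq:kappa}
 \EQ[e^X]\le e^\ell,\qquad
 \kappa\ell=\EQ\Big[\sum_{I\text{ on }\rho}\KL(\tau_I\|\sigma_I)\Big]=\ell-\KL(\QQ\|\PP^\tau).
\end{equation}
So $\kappa\in[0,1]$. The deficit $1-\kappa$ measures how far the harmful plays depend on unusual chance moves, or on correlations that the players could not have produced from their own information.

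\begin{theorem}[Square-root law under imperfect information]\label{thm:general}
In every $n$-player game of perfect recall, for all $\delta\in(0,1/2]$ and $t>0$,
\[
 \QQ\Big(\max_i d_i\le\delta\ \text{ and }\ X\ge\delta\big(6\sqrt{nt(\ell+t)}+\ell+t\big)\Big)\le3e^{-t}.
\]
\end{theorem}

The players no longer share a filtration, so their potentials cannot be stopped together. We bound the variance of each player in her own view under $\QQ$, and combine the bounds in the whole tree under $\PP$. We use Freedman's inequality~\cite{Freedman} in the following form. Let $M$ be a finite sum of martingale differences of absolute value at most $\beta$, and let $W$ be the sum of their conditional variances. Then for $w,x>0$,
\begin{equation}\label{eq:freedman}
 \PP\big(M\ge\sqrt{2wx}+\tfrac23\beta x\ \text{ and }\ W\le w\big)\le e^{-x}.
\end{equation}

\begin{proof}
Put $g=1-\delta\ge1/2$. At each information set $I$ take $u$ and $y$ for the owner of $I$, and let $\tilde y=\max(y,g)$ and $b(I)=\Var_\QQ(\tilde y\mid I)$. On an $E$-play let $B_i$ be the sum of $b(I)$ over the information sets of $i$ that are visited, and let $B=\sum_iB_i$.

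\smallskip\noindent\emph{The variance of one player.}
The function $h(x)=\max(x-g,0)^2$ is convex and nondecreasing, and it maps $[0,1]$ to $[0,\delta^2]$. Lemma~\ref{lem:ratio} and Jensen's inequality give
\begin{align*}
 \EQ[h(y)\mid I]&=b(I)+\EQ[\tilde y-g\mid I]^2\ \ge\ b(I)+h(u(I)),\\
 \EQ[h(u(J))\mid I,a]&\ge h(y(I,a)).
\end{align*}
Let $I_1,I_2,\dots$ be the information sets of $i$ on the play, and write $b_j=b(I_j)$. Telescoping yields $\EQ[\sum_{j'\ge j}b_{j'}\mid I_j]\le\delta^2$ for all $j$. Now
\[
 B_i^k\le k!\sum_{j_1\le\dots\le j_k}b_{j_1}\cdots b_{j_k},
\]
and $I_j$ determines $b_1,\dots,b_j$. Summing out $j_k,\dots,j_1$ in this order gives $\EQ[B_i^k]\le k!\,\delta^{2k}$. Hence $\EQ[\exp(B_i/(2\delta^2))]\le2$. Convexity of the exponential gives $\EQ[\exp(B/(2n\delta^2))]\le2$, so
\begin{equation}\label{eq:B}
 \QQ(B>2n\delta^2t)\le2e^{-t}.
\end{equation}

\smallskip\noindent\emph{Combining the players.}
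For a move $(I,a)$ of a player, let $\xi=\ln(u(I)/\tilde y)$ if $m(I)>0$ and $u(I)\ge g$. Let $\xi=0$ for all other moves. On an $E$-play with $\max_id_i\le\delta$, every move of a player has $y\ge g$. So $X\le\sum\xi$ on such a play, by Lemma~\ref{lem:ratio}(iii).

Suppose that $u(I)\ge g$. Then $v_i(I)>0$ for the owner $i$, so $y$ and $\xi$ are defined for every action. The values of $\xi$ at $I$ lie in an interval of length $\beta=\ln(1/g)\le\frac32\delta$. Since $e^\xi\le m(I,a)/m(I)$, we have $\EE[e^\xi\mid I]\le1$ and thus $\EE[\xi\mid I]\le0$. Moreover $\sigma_I(a)=\QQ(a\mid I)\,y/u(I)\le2\,\QQ(a\mid I)$, and the logarithm is $2$-Lipschitz on $[g,1]$. Therefore
\[
 \Var_\PP(\xi\mid I)\le2\Var_\QQ(\xi\mid I)\le8\,b(I).
\]

Under $\PP$, the action at every single state of $I$ has distribution $\sigma_I$. So the terms $\xi-\EE[\xi\mid I]$ of all players together are martingale differences along the play. They are bounded by $\beta$, their sum $M$ is at least $\sum\xi$, and on $E$-plays their conditional variances add up to $W\le8B$. Apply \eqref{eq:freedman} with $w=16n\delta^2t$ and $x=\ell+t$, noting that
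\[
 \sqrt{2wx}+\tfrac23\beta x\le\delta\big(6\sqrt{nt(\ell+t)}+\ell+t\big).
\]
The $E$-plays that lie in the event of the theorem and satisfy $B\le2n\delta^2t$ thus have $\PP$-probability at most $e^{-\ell-t}$. Their $\QQ$-probability is at most $e^{-t}$. Adding \eqref{eq:B} completes the proof. \qed
\end{proof}

\begin{corollary}\label{cor:kappa}
In every $n$-player game of perfect recall with $1\le\ell\le n$ and transparency $\kappa>0$,
\[
 \QQ\Big(\max_id_i>\frac{\kappa}{44\ln(6/\kappa)}\sqrt{\frac{\ell}{n}}\,\Big)\ \ge\ \frac{\kappa^2}{12}.
\]
\end{corollary}

\begin{proof}
Let $Y$ be the event $X\ge\kappa\ell/2$, and let $q=\QQ(Y)$. Then $\EQ[X\one_Y]\ge\kappa\ell/2$. Jensen's inequality and \eqref{eq:kappa} give $\EQ[X\mid Y]\le\ell+\ln(1/q)$. As $\ell\ge1$, we obtain
\[
 \kappa/2\le q\,(1+\ln(1/q))\le2\sqrt{q/e},
\]
and so $q\ge e\kappa^2/16\ge\kappa^2/6$. Put $t=2\ln(6/\kappa)\ge1$. From $\ell+t\le2\ell t$ and $\ell\le n$ we get $6\sqrt{nt(\ell+t)}+\ell+t\le11\,t\sqrt{n\ell}$. Theorem~\ref{thm:general} with $\delta=\kappa\sqrt{\ell/n}/(22t)$ now shows that the plays in $Y$ with $\max_id_i\le\delta$ have $\QQ$-probability at most $3e^{-t}=\kappa^2/12$. \qed
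\end{proof}

\subsection{Responsibility voids}

Transparency depends on the harm and on the behavior of the players. A designer may want an information structure that excludes voids regardless of both. Let $\G$ be chance-free, with at least two actions at every inner state, and disregard its labels. A \emph{risk assignment} $h$ maps the leaves to $(0,1)$. It defines a game in which $\nature$ makes one final move, producing $E$ with probability $h(z)$ after leaf $z$. The coalition of all players has positive forward degree exactly if $h$ is not constant.

We call $h$ a \emph{$\CC$-void} if it is not constant, but $f_C=0$ for all $C\in\CC$. By Theorem~\ref{thm:identity}, all these coalitions then have backward degree $0$ on every $E$-play.

\begin{theorem}[Characterization of voids]\label{thm:voids}
Let $\G$ be as above and let $\CC$ be a family of coalitions. There is no $\CC$-void if and only if, for every information set $I$ of $\G$, the indicator vectors of the $C$-sets contained in $I$, with $C$ ranging over $\CC$, span $\mathbb R^I$.
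\end{theorem}

\begin{proof}
We have $f_C=0$ if and only if $m(J,a)=m(J)$ for all $C$-sets $J$ and actions $a$. Indeed, these equalities give $v_C=m$ by backward induction. If one of them fails, then $C$ lowers the risk by changing its behavior at $J$ alone. For $s\in I$ put $D_a(s)=\PP(s)\,(m(sa)-m(s))$. For a $C$-set $J\subseteq I$,
\[
 \PP(J)\,(m(J,a)-m(J))=\sum_{s\in J}D_a(s).
\]
So all $f_C$ vanish exactly if each vector $D_a\in\mathbb R^I$ is orthogonal to the indicator vectors in question. If these span $\mathbb R^I$ for every $I$, then all $D_a$ vanish and $h$ is constant.

Conversely, let $x\in\mathbb R^I\setminus\{0\}$ be orthogonal to the indicator vectors in $I$, and pick two actions $a\ne b$ at $I$. By perfect recall no play visits $I$ twice. For small $\varepsilon>0$ and each $s\in I$, put $h=\frac12+\varepsilon x(s)/\PP(sa)$ on the leaves of the subtree at $sa$, and $h=\frac12-\varepsilon x(s)/\PP(sb)$ on those of the subtree at $sb$. Put $h=\frac12$ elsewhere. This assignment is not constant. The risk is $\frac12$ at all states of $I$ and changes only in the moves made there. On $I$, each vector $D_{a'}$ is a multiple of $x$. Hence $h$ is a $\CC$-void. \qed
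\end{proof}

The condition does not involve $\sigma$. For the coalitions of size at most a fixed $k$ it can be tested in polynomial time. For the family of individual players it says that $\G$ has perfect information.

\section{Examples}\label{sec:examples}

The first two scenarios show that our bounds are of the right size. The other two illustrate the role of information.

\begin{example}[Careless operators]
Each of $n$ operators in turn causes an accident with probability $\varepsilon$, and the game ends with the first accident. Then $f_i=\varepsilon(1-\varepsilon)^{n-1}/p\le1/n$. So \emph{forward} responsibility can be diluted to $1/n$ even in an open procedure. On an $E$-play, the operator who caused the accident has backward degree between $1-p$ and $1$, and all others have degree $0$. Thus Theorem~\ref{thm:euclid} is asymptotically exact as $p\to0$.
\end{example}

\begin{example}[A committee]\label{ex:committee}
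Fix $\delta\le1/10$. A committee of $n$ voters maintains a public score $m$, initially $p$. In each round the voters move one after another. Each replaces $m$ by $m\pm\min(\delta m,1-m)$, with equal probabilities. If the score reaches $1$, the game ends with $E$. After each of the rounds $1,\dots,T-1$, a clerk refers the matter to a chair with probability $1/2$. After round $T$ it goes to the chair in any case. The chair ends the game and chooses $E$ with probability $m$. This game is chance-free and has perfect information. The score is a martingale, and it equals the risk.
\end{example}

\begin{proposition}[Optimality]\label{prop:tight}
Let $p\in(0,1)$ and $\theta>0$. Among the committee games with $\PP(E)=p$,
\begin{enumerate}
\item[(a)] there is one with $\QQ(\sum_i\psi(d_i)\le\theta)\ge\frac14\exp(-37\ell/(\theta+\sqrt\theta))$;
\item[(b)] for every $n\ge8\theta$ there is one with $n+1$ players in which $r_i=d_i$ for all $i$ and $\QQ(\max_id_i\le\sqrt{\theta/n})\ge1-26\ell/\theta-2/n$.
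\end{enumerate}
\end{proposition}

\begin{proof}
The clerk cannot change the risk and has degree $0$. For a voter $i$, we have $v_i\ge(1-\delta)m$ in the part of a round after her vote, and $v_i\ge(1-2\delta)m$ up to her vote. This follows by backward induction: at the clerk's move $v_i\ge\frac12m+\frac12(1-2\delta)m$, and at her own move $v_i\ge(1-\delta)^2m$. Hence $d_i\le1-(1-2\delta)/(1+\delta)\le3\delta$ and $\psi(d_i)\le13\delta^2$. On $E$-plays that avoid the chair we thus have $\sum_i\psi(d_i)\le13n\delta^2$.

By \eqref{eq:bayes}, under $\QQ$ the clerk still tosses independent fair coins, and the votes drive a Markov chain on the scores. Let $N$ be the number of votes that this chain, if never interrupted, needs to reach $1$. The expected increase of $\ln m$ in a vote is a relative entropy and hence nonnegative. If $\delta m<1-m$, the vote goes up with probability $(1+\delta)/2$, and the expected increase is at least $\delta^2/2$ by Pinsker's inequality. Every other vote reaches $1$ with probability at least $1/2$. Since $\ln m$ starts at $-\ell$ and never exceeds $0$, we get $\EQ[N]\le2\ell/\delta^2+2$.

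For $n\ge8\theta$ take $\delta=\sqrt{\theta/(13n)}\le1/10$, so that $\EQ[N]/n\le26\ell/\theta+2/n$. With $T=1$ the clerk is not needed and everybody moves at most once, so $r_i=d_i$. Markov's inequality for the event $N>n$ gives (b).

For (a) and $\theta\ge1$ keep these $n$ and $\delta$. As $T\to\infty$, the $\QQ$-probability of avoiding the chair tends to $\EQ[2^{1-\lceil N/n\rceil}]$. By Jensen's inequality this is at least $2^{-26\ell/\theta-2/n}$, which exceeds the claimed bound. For $\theta<1$ take $n=1$, $\delta=\sqrt\theta/10$, and $T=\lceil\ell/\ln(1+\delta)\rceil$. The play with $T$ upward votes and no referral reaches score $1$. Its $\QQ$-probability is at least $4^{-T}\ge\frac14\exp(-15\ell/\sqrt\theta)$, which again suffices. \qed
\end{proof}

Part (b), with $\theta$ a large multiple of $\ell$, matches the rate of Corollary~\ref{cor:sqrt}. With $p$ fixed and $\theta=\ln n$, it also shows that the expected $q$-norm of $(r_i)_i$ can tend to $0$ for every $q>2$. So the exponent $2$ in Theorem~\ref{thm:euclid} cannot be raised.

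\begin{example}[Marksmen]
As in~\cite{BFM}, $\nature$ secretly gives the only live bullet to one of $n$ marksmen, chosen uniformly. Let them fire simultaneously, each with probability $1/2$. Then $p=1/2$. A marksman faces the risk $(n+1)/(2n)$ if he fires and $(n-1)/(2n)$ if he does not. So all backward and peak degrees are at most $2/(n+1)$. For large $n$, Corollary~\ref{cor:sqrt} shows that no chance-free game of perfect information with the same $n$ and $p$ achieves this dilution, however elaborate it is.
\end{example}

\begin{example}[Secret ballot]
Secrecy alone does not force low transparency. Let $n$ voters cast fair secret ballots, and let $E$ be the event of at least $k>n/2$ votes in favor. Let $K$ be the relative entropy of a coin with success probability $k/n$ with respect to a fair coin. Given $E$, each vote is in favor with probability at least $k/n$. So $\kappa\ell\ge nK$ by \eqref{eq:kappa}. Also $p\ge\binom nk2^{-n}\ge e^{-nK}/(n+1)$, and hence $\kappa\ge1-\ln(n+1)/\ell$. Under a two-thirds rule, $\ell$ grows linearly in $n$ and $\kappa\to1$.
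\end{example}

\section{Comparison to other approaches}\label{sec:comparison}

\subsection{Gaps and diffusion}

The results of~\cite{Shi,NTgap,NTdiff} concern all-or-nothing responsibility, required on every play. Counterfactual responsibility in their sense corresponds to degree $1$, and they show how restrictive it is to demand it. We allow smaller degrees and a small exceptional set of plays. Then \emph{every} chance-free game of perfect information with $p\le1/2$ has responsible individuals, and Corollary~\ref{cor:sqrt} and Proposition~\ref{prop:tight} determine the order of the degree that can be guaranteed. The price is that our degrees refer to a strategy profile.

\subsection{Probabilistic degrees of responsibility}

Heitzig and Hiller~\cite{HH} measure backward responsibility by aggregating the risks that a group took along a play. Hiller, Israel, and Heitzig~\cite{HIH} study such aggregations axiomatically, including a multiplicative one. Our backward degree follows this idea. Their model treats the behavior of other agents as ambiguous, whereas we fix its probabilities and use relative risks. The forward degree is a normalized form of the gain from a coalition's best response, which underlies the blame attribution of~\cite{TSR}. The telescoping in Theorem~\ref{thm:identity} is a multiplicative version of the performance difference lemma~\cite{KL}. Cloud and Laber~\cite{CL} attribute parts of the variance of a game's outcome to its players, without relating them to what a player could have prevented.

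\subsection{Collective coin flipping}

Ben-Or and Linial~\cite{BL} conjectured that about $\sqrt n$ adaptively corrupted parties can bias every full-information protocol. Haitner and Karidi-Heller~\cite{HK} proved this up to logarithmic factors for any number of turns. Efron~\cite{Efron} showed that a strongly adaptive adversary can force an event of probability $p$ with $O(\sqrt{n\ln(1/p)})$ expected corruptions. Both papers account for variance per party rather than per move, as we do. Their conclusions concern a group that is recruited by an all-seeing adversary, and the execution that this adversary produces. Ours concern the harmful plays of the undisturbed game. They exhibit a single player who could have lowered the risk while everybody else kept to $\sigma$, using only her own information.

\subsection{Functional inequalities}

Theorem~\ref{thm:euclid} is an analogue for game trees of Talagrand's lower bound on the mean length of the gradient of a Boolean function~\cite{Talagrand}, without its logarithmic factor. Theorems~\ref{thm:main} and~\ref{thm:general} play the role of the bounded differences inequality~\cite{McDiarmid}, with $n$ interacting agents in place of $n$ independent variables. The function $U$ is due to Burkholder~\cite{Burkholder}. The moment bound for $B_i$ and the iteration over phases are the classical energy and John--Nirenberg arguments~\cite{Garsia}. What makes these tools applicable is the subordination \eqref{eq:subord} of risk to responsibility, together with Lemma~\ref{lem:ratio} and the potential $H$.

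\section{Conclusion}

For a known, fully mixed profile, we have graded strategic responsibility so that the forward degree is the expected backward degree. In chance-free games of perfect information, the expected Euclidean length of the individual backward degrees is at least $1-p$, and the peak degrees on typical harmful plays obey an optimal square-root law. For $e^{-n}\le p\le1/e$, keeping all peak degrees far below this law on almost all harmful plays requires transparency close to zero, and hence chance or hidden information. It remains open what can be guaranteed when the players hold different beliefs about each other's strategies.

\end{document}
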